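# REGULARIZING BILEVEL NONLINEAR PROGRAMS WITH THE FEWEST LIFTING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilevel program with $C^\infty$ data, $n$ upper-level variables, $m$ lower-level variables and $k$ lower-level inequalities. Its KKT reformulation is a mathematical program with complementarity constraints (MPCC). Hatz, Leyffer, Schlöder and Bock showed that $k$ lifting variables give MPCC-LICQ wherever the lower level satisfies the linear independence constraint qualification (LICQ) and a strong second-order condition (SSOC). We determine how many variables are needed in the worst case. If $d\ge1$ is the largest rank deficiency of the unlifted MPCC at such points, the answer is $\min\{m,k,d+\lfloor n/2\rfloor\}$. For affine liftings it is $\min\{m,k,n+d\}$, and a random choice attains it. Both numbers are optimal for all $n,m,k,d$. Without LICQ and SSOC, almost every affine lifting with $n+2\bar d$ variables gives MPCC-LICQ at all feasible points, where $\bar d$ is the largest rank deficiency overall.

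**Key words.** bilevel optimization, complementarity constraints, lifting, MPCC-LICQ, continuous selections.

**AMS subject classifications.** 90C30, 90C31, 90C33, 54C65

## 1. Introduction

We study the bilevel program

$$\begin{array}{lll}\underset{x}{\text{minimize}}&F(x,y)\\ \text{subject to}&\underset{y}{\text{minimize}}&f(x,y)\\ &\text{subject to}&h(x,y)\ge0,\end{array}\tag{1.1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$, $h(x,y)\in\mathbb R^k$ and $n,m,k\ge1$. Unless stated otherwise, the data are of class $C^\infty$. With the Lagrangian $\mathcal L=f-z^Th$, the KKT reformulation of (1.1) is

$$\begin{array}{ll}\underset{x,y,z}{\text{minimize}}&F(x,y)\\ \text{subject to}&\nabla_y\mathcal L(x,y,z)=0,\qquad 0\le z\perp h(x,y)\ge0.\end{array}\tag{1.2}$$

The two problems can differ, for instance if the lower level is nonconvex. Our subject is (1.2).

MPCC-LICQ makes local minimizers of (1.2) strongly stationary [14], and it is a basic assumption in the convergence theory of SQP methods [5]. Hatz, Leyffer, Schlöder and Bock [8] observed that it can fail even if the lower level satisfies LICQ and SSOC. They replace $h\ge0$ by $h\ge w$ and penalize the new upper-level variable $w\in\mathbb R^k$. Their main result [8, Theorem 2.1] says that the lifted MPCC satisfies MPCC-LICQ wherever its lower level satisfies LICQ and SSOC. The price is one variable per inequality, however mild the degeneracy.

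Other remedies are of a different nature. Scholtes and Stöhr [15] and Allende and Still [1] prove that MPCC-LICQ is generic. Related perturbation results are given in [4] for semialgebraic constraints and in [10] for lower-level regularity. They concern perturbed problems, whereas a lifting contains the given problem as the slice $w=0$. The elastic mode [2, 3] relaxes constraints with a scalar variable but does not guarantee MPCC-LICQ. Stein [16] lifts the complementarity set itself to a smooth manifold. We know of no earlier work that determines the number of variables needed to restore MPCC-LICQ.

Let $d\geq 1$ be the largest rank deficiency of the active constraints of (1.2) at points where the lower level satisfies LICQ and SSOC. Let $\bar d$ be the largest rank deficiency at any feasible point. We obtain the following numbers of lifting variables.

| Lifting | MPCC-LICQ is guaranteed | Variables |
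|---|---|---|
| componentwise [8] | where LICQ and SSOC hold | $k$ |
| $h\ge Bw$ (Theorem 2.2(a)) | where LICQ and SSOC hold | $\min\{m,k,n+d\}$ |
| nonlinear (Theorem 2.1) | where LICQ and SSOC hold, and wherever $w\neq0$ | $\min\{m,k,d+\lfloor n/2\rfloor\}$ |
| affine (Theorem 2.2(b)) | at all feasible points | $n+2\bar d$ |

The third row is optimal among all $C^2$ liftings and the second among affine liftings, for all $n,m,k,d$. The fourth is optimal among affine liftings as a function of $n$ and $\bar d$. For example, if $n=3$ and $d=1$, two variables suffice for a lower level of any size. The result of [8] needs only $C^2$ data. For such data we still obtain $\min\{m,k\}$ (Remark 2.1).

The affine bounds adapt the generic projection argument of Whitney's embedding theorem [9]. A count of the form "rank plus dimension" is also familiar from Forster's bound on the number of generators of a module [6]. The main new point is that complementarity and SSOC together halve the dimension term. Our proof of this uses a lemma of Haefliger and Hirsch [7] and a selection theorem of Michael [11]. The matching lower bound uses Stiefel–Whitney classes [12].

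Section 2 starts with an example and then states and proves the theorems. Section 3 treats general MPCCs, and Section 4 concludes.

## 2. Lifting for MPCC-LICQ

Let $\mathcal M$ be the feasible set of (1.2). For $p=(x,y,z)\in\mathcal M$ put

$$\mathcal I_+(p)=\{i\mid z_i>0\},\quad \mathcal I_-(p)=\{i\mid h_i>0\},\quad \mathcal D(p)=\{i\mid z_i=h_i=0\},$$

and $H(p)=\nabla_{yy}\mathcal L$. Gradients are columns, so $\nabla_yh$ is an $m\times k$ matrix.

**Definition 2.1.** *The lower level satisfies LICQ at $p$ if the vectors $\nabla_yh_i$, $i\notin\mathcal I_-$, are linearly independent. It satisfies SSOC at $p$ if $\lambda^TH\lambda>0$ for all $\lambda\ne0$ with $\nabla_yh_i^T\lambda=0$, $i\in\mathcal I_+$. The set of points of $\mathcal M$ at which both hold is $\mathcal M_0$.*

**Definition 2.2.** *The active constraints of (1.2) at $p$ are the components of $\nabla_y\mathcal L$, the $h_i$ with $i\notin\mathcal I_-$, and the $z_i$ with $i\notin\mathcal I_+$. MPCC-LICQ holds if their gradients with respect to all variables are linearly independent.*

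A linear dependence among these gradients says that $\lambda^T\nabla_y\mathcal L-\nu^Th+\mu^Tz$ has zero gradient at $p$, with $\nu_{\mathcal I_-}=0$ and $\mu_{\mathcal I_+}=0$. Its $z$-component reads $\mu=\nabla_yh^T\lambda$. From now on, $\mu$ denotes this function of $p$ and $\xi=(\lambda,\nu)\in\mathbb R^{m+k}$. The dependencies form the space

$$N(p)=\{\xi\mid H\lambda=\nabla_yh\,\nu,\ \ \nabla_{xy}\mathcal L\,\lambda=\nabla_xh\,\nu,\ \ \nu_{\mathcal I_-}=0,\ \ \mu_{\mathcal I_+}=0\}.\tag{2.1}$$

We call $\delta(p)=\dim N(p)$ the *defect* and set

$$d=\max_{p\in\mathcal M_0}\delta(p),\qquad \bar d=\max_{p\in\mathcal M}\delta(p).$$

The sets $\mathcal I_\pm$ can only grow under small changes of $p$. Hence $N$ has a closed graph, $\delta$ is upper semicontinuous, and $\mathcal M_0$ is open in $\mathcal M$.

**Lemma 2.1.** *Let $p\in\mathcal M_0$ and $0\ne\xi\in N(p)$. Then $\mu_i\nu_i=0$ for $i\notin\mathcal D(p)$, and $\mu_i\nu_i>0$ for some $i$. In particular, $\nu\neq0$ and $\delta(p)\le|\mathcal D(p)|\le\min\{m,k\}$.*

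*Proof.* The first claim is part of (2.1). If $\lambda=0$, then $\nabla_yh\,\nu=0$, and LICQ gives $\nu=0$. So $\lambda\ne0$, and SSOC gives $\mu^T\nu=\lambda^TH\lambda>0$. Thus $\xi\mapsto\nu_{\mathcal D}$ is injective on $N(p)$. Finally, LICQ implies $|\mathcal D|\le m$. □

### 2.1. An Example with a Twist

Consider the lower-level problem

$$\underset{y}{\text{minimize}}\ \ \tfrac12\|y-g(x)\|^2\qquad\text{subject to}\ \ y\ge0.\tag{2.2}$$

It satisfies LICQ and SSOC, and its KKT point depends continuously on $x$. Here $\mathcal D=\{i\mid g_i(x)=0\}$, and (2.1) reduces to

$$\lambda=\nu,\qquad \operatorname{supp}\nu\subset\mathcal D,\qquad \textstyle\sum_i\nu_i\nabla g_i(x)=0.\tag{2.3}$$

Take $n=2$, the affine functions $\ell_1=x_1$, $\ell_2=x_2$, $\ell_3=1-x_1-x_2$, and

$$g=(\ell_2\ell_3,\ \ell_3\ell_1,\ \ell_1\ell_2).\tag{2.4}$$

The defect is one on the lines $\ell_3=0$, $\ell_1=0$, $\ell_2=0$, and zero elsewhere. On these lines the solutions of (2.3) are spanned, respectively, by

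$$(\ell_1,-\ell_2,0),\qquad(0,-\ell_2,\ell_3),\qquad(-\ell_1,0,\ell_3).$$

Going once around the triangle, these vectors move continuously from $e_1$ through $-e_2$ and $e_3$ to $-e_1$. So the dependencies form a Möbius band. We shall see that this example needs exactly two lifting variables, although $d=1$ and $k=\max|\mathcal D|=3$.

### 2.2. Liftings with Few Variables

**Definition 2.3.** *A lifting with $r$ variables is a pair of $C^2$ functions $\hat f(x,y,w)$, $\hat h(x,y,w)$, $w\in\mathbb R^r$, that equal $f,h$ at $w=0$. With $\hat{\mathcal L}=\hat f-z^T\hat h$ and a penalty $P$ with $P(0)=0$, the lifted MPCC is*

$$\begin{array}{ll}\underset{x,y,z,w}{\text{minimize}}&F(x,y)+\pi P(w)\\ \text{subject to}&\nabla_y\hat{\mathcal L}(x,y,z,w)=0,\qquad0\le z\perp\hat h(x,y,w)\ge0.\end{array}\tag{2.5}$$

*The lifting is regular if (2.5) satisfies MPCC-LICQ at all its feasible points. It is affine if*

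$$\hat f=f+y^TUw,\qquad \hat h=h-Bw\tag{2.6}$$

*with constant matrices $U\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{k\times r}$.*

The lifting of [8] has $U=0$ and $B=I$. Our main result is the following.

**Theorem 2.1.** *For $d\ge1$, let $r^*=\min\{m,k,d+\lfloor n/2\rfloor\}$.*

*(a) There is a $C^\infty$ lifting with $r^*$ variables such that (2.5) satisfies MPCC-LICQ at every feasible point $(p,w)$ with $p\in\mathcal M_0$ or $w\ne0$. In particular, it is regular if $\mathcal M_0=\mathcal M$.*

*(b) For all $n\ge1$ and $1\le d\le\min\{m,k\}$, there is a problem with these values of $n,m,k,d$ and with $\mathcal M_0=\mathcal M$ that has no regular lifting with fewer than $r^*$ variables. Its lower level is a strictly convex quadratic program in $y$.*

The proof of (a) is not constructive. Affine liftings can need more variables, but they may be drawn at random.

**Theorem 2.2.** *(a) Let $r\ge\min\{m,k,n+d\}$ and $U=0$. For almost every $B$, (2.5) satisfies MPCC-LICQ at every feasible point at which its lower level satisfies LICQ and SSOC.*

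*(b) Let $r\ge n+2\bar d$. For almost every $(U,B)$, the lifting (2.6) is regular.*

*(c) For all $n\geq1$ and $1\le d\le\min\{m,k\}$, there is a problem with these values and with $\mathcal M_0=\mathcal M$ whose regular affine liftings all have $r\ge\min\{m,k,n+d\}$. For all $n,\bar d\ge1$, there is a problem with these values whose regular affine liftings all have $r\ge n+2\bar d$.*

The proofs start from a pointwise criterion. At a feasible point $(p,w)$ of (2.5), let $N(p,w)$ be the space (2.1) formed from $\hat f,\hat h$ with $w$ held fixed. Thus $N(p,0)=N(p)$. Define the $r\times(m+k)$ matrix $R(p,w)$ by

$$R(p,w)\xi=\nabla_w\big(\lambda^T\nabla_y\hat{\mathcal L}-\nu^T\hat h\big).$$

It is continuous in $(p,w)$. For (2.6), $R\xi=U^T\lambda+B^T\nu$.

**Lemma 2.2.** *MPCC-LICQ holds at $(p,w)$ if and only if $R(p,w)$ is injective on $N(p,w)$.*

*Proof.* The $(x,y,z)$-components of a dependence among the active gradients say that $\xi\in N(p,w)$. The $w$-components say that $R(p,w)\xi=0$. □

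**Remark 2.1.** Lemmas 2.1 and 2.2 need only $C^2$ data, and they give two first improvements of [8, Theorem 2.1].

(i) For $U=0$ and $B=I$, the equation $R\xi=0$ means $\nu=0$. Then $H\lambda=0$, and SSOC gives $\lambda=0$. So LICQ is not needed in that theorem.

(ii) Under LICQ and SSOC, a nonzero dependence has $\nu\ne0$ with at most $\min\{m,k\}$ nonzero entries. So one may take $U=0$ and any $B$ in which every $\min\{m,k\}$ rows are independent. An example is a Vandermonde matrix with $\min\{m,k\}$ columns.

### 2.3. Generic Affine Liftings

Call a set *$e$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^e$. For $e<0$ this means that it is empty. Subsets, countable unions and locally Lipschitz images of $e$-rectifiable sets are $e$-rectifiable.

**Lemma 2.3.** *Let $E\subset(\mathbb R^q\setminus\{0\})\times\mathbb R^r$ be $(r-1)$-rectifiable. Then almost every $C\in\mathbb R^{r\times q}$ satisfies $Cu\ne v$ for all $(u,v)\in E$.*

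*Proof.* If $Cu=v$ and $u_l\ne0$, then column $l$ of $C$ is a smooth function of $(u,v)$ and the other columns. The exceptional matrices therefore form an $(rq-1)$-rectifiable set, which has measure zero. □

**Lemma 2.4.** *The set $\mathcal M$ is a countable union of pieces with the following properties. On each piece the three index sets and $j=\delta(p)$ are constant. The piece lies in a smooth manifold $Q$ of dimension $n+j-|\mathcal D|$. There are smooth orthonormal maps $\xi_1,\dots,\xi_j:Q\to\mathbb R^{m+k}$ that span $N(p)$ at each point of the piece.*

*Proof.* At $\bar p\in\mathcal M$ there are $m+k+|\mathcal D|$ active constraints, and their gradients have rank $m+k+|\mathcal D|-j$. Select that many with independent gradients. Near $\bar p$, their common zeros form a manifold $Q$ of the stated dimension. It contains all nearby points of $\mathcal M$ with the same index sets.

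At those points that also have defect $j$, each of the other $j$ gradients is a combination of the selected ones. The coefficients are given by the least-squares formula, which is smooth near $\bar p$. This gives $j$ smooth maps that form a basis of $N(p)$ at these points, and we orthonormalize them. Countably many such neighborhoods cover the set of points with given index sets and defect. □

Write $\mathcal S=\{(p,\xi)\mid p\in\mathcal M,\ \xi\in N(p),\ \|\xi\|=1\}$. By Lemma 2.4,

$$\text{the part of $\mathcal S$ with $\delta=j$ and $|\mathcal D|=b$ is $(n+2j-b-1)$-rectifiable.}\tag{2.7}$$

We also use the parametric transversality theorem [9]. If $0$ is a regular value of a smooth map $\Psi(u,a)$ on an open set, then it is a regular value of $\Psi(\cdot,a)$ for almost every $a$. We apply it to the finitely many maps

$$\Psi=(\nabla_y\hat{\mathcal L},\ \hat h_{\mathcal A},\ z_{\mathcal Z}),\qquad\mathcal A,\mathcal Z\subset\{1,\dots,k\}.\tag{2.8}$$

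*Proof of Theorem 2.2(a) and (b).* We begin with (b). By (2.7), $\mathcal S$ is $(n+2\bar d-1)$-rectifiable. By Lemma 2.3 with $v=0$, almost every $(U,B)$ has $U^T\lambda+B^T\nu\ne0$ on $\mathcal S$. This gives MPCC-LICQ on the slice $w=0$. For $w\ne0$, the derivative of (2.8) with respect to $(U,B,z)$ is surjective. Parametric transversality gives MPCC-LICQ there for almost every $(U,B)$.

In (a), the case $r\ge\min\{m,k\}$ follows from Remark 2.1(ii), so let $r\ge n+d$. Over $\mathcal M_0$ we have $\delta\le|\mathcal D|$ and $\nu\neq0$. Hence this part of $\mathcal S$ is $(n+d-1)$-rectifiable, and Lemma 2.3 gives $B^T\nu\ne0$ on it for almost every $B$. This settles $w=0$.

For $w\ne0$, apply parametric transversality to (2.8) on the open set where its derivative with respect to $(p,w,B)$ is surjective. This set contains each feasible point that satisfies SSOC and has the active sets $\mathcal A,\mathcal Z$. Indeed, in a dependence among the rows, the $B$-components give $\nu=0$. Then SSOC gives $\lambda=0$, and so $\mu=0$. □

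### 2.4. Halving the Dimension Term

We now prove Theorem 2.1(a). Three published results are used. A space is *$c$-connected* if it is nonempty and its homotopy groups vanish in degrees at most $c$.

**Strong regularity** [13]. Near each point of $\mathcal M_0$, the set $\mathcal M$ is the graph of a Lipschitz map $x\mapsto(y(x),z(x))$ defined on an open subset of $\mathbb R^n$. In particular, $\mathcal M_0$ is a topological $n$-manifold.

**The Haefliger–Hirsch lemma** [7, (1.1)]. Let $1\le j<r$. Consider the inclusion of the injective linear maps $\mathbb R^j\to\mathbb R^r$ into the space of odd continuous maps $S^{j-1}\to\mathbb R^r\setminus\{0\}$. It is bijective on homotopy groups in degrees below $2(r-j)-1$ and surjective in that degree. Its homotopy fibers are therefore $(2(r-j)-2)$-connected.

**Michael's selection theorem** [11, Theorem 1.2]. Let $X$ be paracompact with $\dim X\le n$. Let $\Phi$ be a lower semicontinuous map from $X$ to closed, $(n-1)$-connected subsets of a completely metrizable space. Suppose that the values form an equi-$LC^{n-1}$ family. Then every continuous selection of $\Phi$ on a closed subset of $X$ extends to a continuous selection on $X$.

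The equi-$LC^{n-1}$ condition holds if each point has arbitrarily small neighborhoods whose intersection with every value is empty or contractible.

**Proposition 2.1.** *Let $d\geq1$ and $r=d+\lfloor n/2\rfloor<k$. There is a continuous map $R:\mathcal M_0\to\mathbb R^{r\times(m+k)}$ such that $R(p)$ is injective on $N(p)$ for all $p\in\mathcal M_0$.*

*Proof.* We first construct a nonvanishing map that is odd in $\xi$ and is linear near the points of largest defect. Then we deform it into a linear map at the remaining points.

Let $\Sigma=\{p\in\mathcal M_0\mid\delta(p)=d\}$, which is closed in $\mathcal M_0$. Let $\mathcal S_0$ be the part of $\mathcal S$ over $\mathcal M_0$, and choose an open set $\Omega$ with $\mathcal M_0=\mathcal M\cap\Omega$. Our choice of $r$ gives

$$n+2d-r-2\le r-1.\tag{2.9}$$

Define the locally Lipschitz functions

$$\psi_i(p,\xi)=\max\{\mu_i\nu_i,0\}\,\nu_i\quad(1\le i\le k),\qquad \omega(p,\xi)=\sum_{|S|=r+1}\ \prod_{i\in S}(\mu_i\nu_i)^2,$$

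where $S$ runs over subsets of $\{1,\dots,k\}$. Then $\psi$ is odd and $\omega$ is even in $\xi$. By Lemma 2.1, $\psi\ne0$ on $\mathcal S_0$. If $\omega=0$, at most $r$ of the products $\mu_i\nu_i$ are nonzero, so $\psi$ has at most $r$ nonzero entries. If $\omega>0$ at a point of $\mathcal S_0$, then $|\mathcal D(p)|\ge r+1$. By (2.7) and (2.9),

$$\mathcal S_0\cap\{\omega>0\}\ \text{ is $(r-1)$-rectifiable.}\tag{2.10}$$

*Step 1: a linear map over $\Sigma$.* On $\Sigma$ the spaces $N(p)$ have constant dimension and a closed graph, so they vary continuously. Let $\alpha_i(p)$ and $\beta_i(p)$ be the norms of the linear functionals $\xi\mapsto\mu_i$ and $\xi\mapsto\nu_i$ on $N(p)$. They are continuous on $\Sigma$. On each piece from Lemma 2.4 they are restrictions of locally Lipschitz functions on $Q$. Put

$$(T(p)\xi)_i=\beta_i(p)\mu_i+\alpha_i(p)\nu_i,\qquad u^t(p,\xi)=(1-t)T(p)\xi+t\psi(p,\xi)$$

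for $t\in[0,1]$.

Let $p\in\Sigma$ and $(p,\xi)\in\mathcal S_0$. For an index with $\mu_i\nu_i>0$, both $(T\xi)_i$ and $\psi_i$ have the sign of $\nu_i$. Hence $u^t\ne0$. Moreover, $u^t$ is supported in

$$J(p)=\{i\mid\alpha_i(p)\beta_i(p)\neq0\}\subset\mathcal D(p).$$

We claim that there is a matrix $G\in\mathbb R^{r\times k}$, any $r$ columns of which are independent, such that for these $(p,\xi)$ and $t\in[0,1]$,

$$Gu^t(p,\xi)\ne0\qquad\text{whenever }t=0\text{ or }\omega(p,\xi)=0.\tag{2.11}$$

If $|J(p)|\le r$, this follows from the independence of the columns. If $|J(p)|>r$, then $p$ lies in a piece with $\dim Q\le n+d-r-1$, and we count parameters.

- For $t=0$, the unit vector $\xi$ contributes $d-1$ parameters.
- For $\omega=0$, some $i\in J(p)$ has $\mu_i\nu_i=0$. So $\xi$ is annihilated by one of $2k$ functionals, and this functional is nonzero on $N(p)$. In the basis of Lemma 2.4, such pairs $(p,\xi)$ lie in finitely many submanifolds of $Q\times S^{d-1}$ of dimension $\dim Q+d-2$. (There are no such pairs if $d=1$.) The variable $t$ contributes one more parameter.

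In both cases the vectors $u^t$ form an $(n+2d-r-2)$-rectifiable set. By (2.9) and Lemma 2.3, almost every $G$ has the claimed properties. Fix one. Independence of the columns also gives

$$G\psi\ne0\quad\text{on }\mathcal S_0\cap\{\omega=0\}.\tag{2.12}$$

*Step 2: an odd map over $\mathcal M_0$.* Let $W$ be the set of $(p,K)\in\mathcal M_0\times\mathbb R^{r\times(m+k)}$ such that $K$ is injective on $N(p)$ and

$$(1-t)K\xi+tG\psi(p,\xi)\ne0$$

for all $t\in[0,1]$ and all unit vectors $\xi\in N(p)$ with $\omega(p,\xi)=0$. The set $W$ is open, because $N$ has a closed graph and $(t,\xi)$ ranges over a compact set. By (2.11), it contains $(p,GT(p))$ for $p\in\Sigma$.

Extend $GT$ continuously to $\Omega$ and approximate it, within a sufficiently small continuous tolerance, by a smooth map $K$. Then $(p,K(p))\in W$ for all $p$ in an open neighborhood $V$ of $\Sigma$ in $\mathcal M_0$. Choose a smooth $\tau:\Omega\to[0,1]$ that is zero near $\Sigma$ and one on $\mathcal M_0\setminus V$. For $C\in\mathbb R^{r\times(m+k)}$ set

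$$s(p,\xi)=(1-\tau(p))K(p)\xi+\tau(p)G\psi(p,\xi)+\tau(p)\omega(p,\xi)C\xi.$$

This map is continuous and odd in $\xi$. At points of $\mathcal S_0$ with $\tau\omega=0$ it is nonzero, by the definition of $W$ if $p\in V$ and by (2.12) otherwise. Where $\tau\omega>0$, the equation $s=0$ has the form $C\xi=v(p,\xi)$ with $v$ locally Lipschitz. By (2.10) and Lemma 2.3, we can fix $C$ such that $s\ne0$ on all of $\mathcal S_0$.

*Step 3: linearization.* Let $Y$ be the Banach space, with the supremum norm, of pairs $(L,\eta)$ of the following kind. The matrix $L$ is in $\mathbb R^{r\times(m+k)}$. The map $\eta:[0,1]\times S^{m+k-1}\to\mathbb R^r$ is continuous, odd in $\xi$, and zero for $t\in\{0,1\}$.

For $p\in X:=\mathcal M_0\setminus\Sigma$, let $\Phi(p)$ be the set of $(L,\eta)\in Y$ such that

$$(1-t)s(p,\xi)+tL\xi+\eta(t,\xi)\ne0$$

for all $t\in[0,1]$ and all unit vectors $\xi\in N(p)$. Taking $t=1$ shows that $L$ is then injective on $N(p)$.

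We show that $\Phi(p)$ is $(n-1)$-connected. Let $j=\delta(p)\le d-1$. If $j=0$, then $\Phi(p)=Y$. Otherwise, restricting $(L,\eta)$ to $N(p)$ is a bounded linear map with a bounded linear right inverse. The latter extends $\eta$ positively homogeneously in $\xi$ and composes both components with the orthogonal projection onto $N(p)$.

Hence $\Phi(p)$ is the product of a Banach space and a space of paths. These are the paths of odd maps from the unit sphere of $N(p)$ to $\mathbb R^r\setminus\{0\}$ that start at $s(p,\cdot)$ and end at an injective linear map. This path space is a homotopy fiber of the inclusion in the Haefliger–Hirsch lemma. It is $(n-1)$-connected because

$$2(r-j)-2\ge2(r-d)=2\lfloor n/2\rfloor\ge n-1.$$

The graph $\Gamma$ of $\Phi$ is open in $\mathcal M\times Y$, by the argument used for $W$. So $\Gamma$ is completely metrizable. The map $p\mapsto\{p\}\times\Phi(p)$ is lower semicontinuous, and its values are closed in $\Gamma$. Each point of $\Gamma$ has arbitrarily small neighborhoods of the form (open set)$\,\times\,$(ball), and these meet every value in an empty or convex set. Finally, $X$ is an open subset of an $n$-manifold.

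On the closed subset $\{\tau=0\}$ of $X$ we have the selection $(K(p),0)$. Michael's theorem extends it to a continuous selection $(L(p),\eta(p))$ on $X$. Put $R=L$ on $X$ and $R=K$ on $\Sigma$. Since $\tau$ vanishes near $\Sigma$, the map $R$ is continuous. □

It remains to obtain such a matrix from a lifting of the lower-level problem.

*Proof of Theorem 2.1(a).* Let $r=r^*$. We first construct a smooth $k\times r$ matrix function $B(x,y)$ such that at every $p\in\mathcal M_0$,

$$\nabla_yB=0\quad\text{and}\quad\xi\mapsto B^T\nu\text{ is injective on }N(p).\tag{2.13}$$

If $r=\min\{m,k\}$, a constant Vandermonde matrix does this by Remark 2.1(ii). Otherwise, take $R$ from Proposition 2.1.

Fix $\bar p\in\mathcal M_0$ and let $\bar{\mathcal I}=\mathcal I_+(\bar p)$. By SSOC, the map $\lambda\mapsto(H\lambda,\nabla_yh_{\bar{\mathcal I}}^T\lambda)$ is injective at $\bar p$, so it has a continuous left inverse nearby. For $p$ near $\bar p$ and $\xi\in N(p)$, its value is $(\nabla_yh\,\nu,0)$. Thus $\lambda=\Lambda(p)\nu$ on $N(p)$, with $\Lambda$ continuous near $\bar p$. A partition of unity gives such a $\Lambda$ on all of $\mathcal M_0$.

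The continuous $r\times k$ matrix $R'(p)$ defined by $R'(p)\nu=R(p)(\Lambda(p)\nu,\nu)$ therefore makes $\xi\mapsto R'(p)\nu$ injective on $N(p)$. This is an open condition. So there is a continuous $\varepsilon(p)>0$ such that every matrix in the closed ball of radius $\varepsilon(p)$ about $R'(p)$ has the same property.

By LICQ, points of $\mathcal M$ whose $(x,y)$ is near $(\bar x,\bar y)$ have $z$ near $\bar z$. By strong regularity, they all lie on the local graph $(y(x),z(x))$. Take a nonnegative smooth bump function $\beta(y)$ with small support that equals one near $\bar y$. Then take a nonnegative smooth bump function $\alpha(x)$ with $\alpha(\bar x)>0$. Make its support so small that, for $x$ in it, $y(x)$ lies in the interior of $\{\beta=1\}$.

The product $\varphi_{\bar p}=\alpha\beta$ satisfies $\nabla_y\varphi_{\bar p}=0$ on $\mathcal M_0$. For small enough supports, $\varphi_{\bar p}(x,y)>0$ at $p\in\mathcal M_0$ implies $\|R'(\bar p)-R'(p)\|\le\varepsilon(p)$. Countably many sets $\{\varphi_{p_l}>0\}$ cover $\mathcal M_0$. Put

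$$B(x,y)^T=\sum_lc_l\,\varphi_{p_l}(x,y)\,R'(p_l),$$

with $c_l>0$ decreasing so fast that this series and $\sum_lc_l\varphi_{p_l}$ converge uniformly with all derivatives. At $p\in\mathcal M_0$, the matrix $B^T$ is a positive multiple of an element of the above ball. This proves (2.13).

Now define, for $a\in\mathbb R^m$ and $b\in\mathbb R^k$,

$$\hat f=f+\|w\|^2a^Ty,\qquad\hat h=h-B(x,y)w-\|w\|^2b.$$

For $p\in\mathcal M_0$, the identity $\nabla_yB=0$ gives $R(p,0)\xi=B^T\nu$. So MPCC-LICQ holds at $(p,0)$ by (2.13) and Lemma 2.2. For $w\ne0$, the derivative of (2.8) with respect to $(a,b,z)$ is surjective. Hence almost every $(a,b)$ gives MPCC-LICQ at all feasible points with $w\ne0$. □

### 2.5. Lower Bounds

We use three ways of enlarging a lower-level problem.

- A new variable $y_i$ with objective term $y_i^2/2$ and constraint $y_i\ge0$ adds a constant one-dimensional summand to $N(p)$.
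- A new unconstrained variable with objective term $y_i^2/2$ leaves $N(p)$ unchanged.
- A constant constraint $1\ge0$ also leaves $N(p)$ unchanged.

All three preserve LICQ and SSOC. The last two let us increase $m$ and $k$ freely.

The next proposition extends Example (2.4) to all dimensions. Let $\gamma$ denote the tautological line bundle over $\mathbb{RP}^j$.

**Proposition 2.2.** *Let $j\ge1$ and $n\ge2j$. There are a smoothly embedded copy $X\subset\mathbb R^n$ of $\mathbb{RP}^j$ and a smooth $g:\mathbb R^n\to\mathbb R^{j+1}$ such that the solution spaces of (2.3) are zero off $X$ and form a line bundle isomorphic to $\gamma$ over $X$.*

*Proof.* An embedding exists by Whitney's theorem [17]. Write the points of $X$ as $x=[v]$ with $0\ne v\in\mathbb R^{j+1}$. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^n$ onto the normal space of $X$ at $x$. For nonempty $S\subset\{1,\dots,j+1\}$ put

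$$F_S=\{[v]\mid|v_i|=\|v\|_\infty\ \ \forall i\in S\},\qquad E_S(x)=\{u\mid\operatorname{supp}u\subset S,\ v^Tu=0\}.$$

The compact set $F_S$ is a union of images of faces of a cube, of dimension $j+1-|S|$. On it, $\dim E_S(x)=|S|-1$.

Consider the pairs $(u,t)$ where, for some $x\in F_S$, the vector $u\in E_S(x)$ has unit length and $t$ is tangent to $X$ at $x$. They form a rectifiable set of dimension

$$(j+1-|S|)+(|S|-2)+j=2j-1\le n-1.$$

By Lemma 2.3, there is $A\in\mathbb R^{n\times(j+1)}$ with $Au\ne t$ for all these pairs and all $S$. That is, $\Pi_xA$ is injective on $E_S(x)$ for $x\in F_S$. By compactness, there is $\epsilon\in(0,1)$ such that this remains true for $x\in\bigcap_{i\in S}C_i$, where

$$C_i=\{[v]\mid|v_i|\ge(1-\epsilon)\|v\|_\infty\}.$$

Choose smooth functions $\kappa_i,\chi_i\ge0$ on $X$ such that $\kappa_i$ has zero set $C_i$, while $\chi_i$ is positive on $F_{\{i\}}$ and zero off $C_i$. Put $\tilde v_i=\chi_i(x)v_i$, so that $v^T\tilde v>0$, and define

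$$P_xu=u-\tilde v\,\frac{v^Tu}{v^T\tilde v}.$$

The matrix $P_x$ does not depend on the representative $v$. It is smooth in $x$, and its kernel is $\mathbb R\tilde v$. Using a tubular neighborhood, choose smooth functions $g_i$ on $\mathbb R^n$ with

$$g_i=\kappa_i,\qquad\Pi_x\nabla g_i=\Pi_xAP_xe_i\qquad\text{on }X.$$

At $x\in X$ we have $\mathcal D=\{i\mid x\in C_i\}\supset\operatorname{supp}\tilde v$. For $i\in\mathcal D$, the function $\kappa_i$ has a minimum at $x$, so $\nabla g_i$ is normal to $X$. If $\operatorname{supp}\nu\subset\mathcal D$, then $P_x\nu\in E_{\mathcal D}(x)$ and

$$\textstyle\sum_i\nu_i\nabla g_i(x)=\Pi_xAP_x\nu.$$

This vanishes exactly when $P_x\nu=0$, that is, when $\nu\in\mathbb R\tilde v$. The map $v\mapsto\tilde v$ identifies $\gamma$ with the bundle of these lines.

Finally, let $\rho\ge0$ be smooth with zero set $X$, and replace $g$ by $g+\rho c$ with $c\in\mathbb R^{j+1}$. Values and first derivatives on $X$ do not change. By parametric transversality, for almost every $c$ the gradients of the vanishing components are independent at every point off $X$. □

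*Proof of Theorem 2.1(b).* Let $j=r^*-d\geq0$. If $j=0$, use (2.2) with $d$ components and $g=0$. Then $\delta\equiv d$, and Lemma 2.2 gives $r\ge d$.

If $j\ge1$, then $2j\le n$. Take (2.2) with $g$ from Proposition 2.2, and add $d-1$ constant summands to $N$. The problem now has $r^*\le\min\{m,k\}$ variables and constraints, and we enlarge it to the given $m$ and $k$. Its largest defect is $d$. Over $X$, the spaces $N(p)$ form the bundle $\gamma\oplus\mathbb R^{d-1}$.

For a regular lifting with $r$ variables, the continuous map $R(p,0)$ embeds this bundle in the trivial bundle of rank $r$. Let $a$ generate $H^1(\mathbb{RP}^j;\mathbb Z/2)$. By the Whitney product formula [12, §4], a complementary bundle has total Stiefel–Whitney class

$$(1+a)^{-1}=1+a+\dots+a^j.$$

Since $a^j\ne0$, its rank $r-d$ is at least $j$. □

*Proof of Theorem 2.2(c).* For an affine lifting, $R$ is constant. So if $\bigcup_pN(p)$ contains a $q$-dimensional subspace, regularity requires $r\ge q$.

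For the first claim let $q=\min\{m,k,n+d\}$ and $e=q-d+1\le n+1$. Take closed cubes $K_1,\dots,K_e\subset\mathbb R^n$ with disjoint neighborhoods, and smooth functions $\zeta_i\ge0$ with zero sets $K_i$. Choose smooth maps $v^i:\mathbb R^n\to\mathbb R^e$ such that $v^i_i\equiv1$, such that $v^i=e_i$ outside the neighborhood of $K_i$, and such that

$$v^i(K_i)\supset\{v\mid v_i=1=\|v\|_\infty\}.$$

This is possible because $e-1\le n$. The matrix $V(x)=(v^1,\dots,v^e)$ differs from $I$ in at most one column and has determinant one. With $A=V^{-1}$ and $H=A^TVV^TA$, consider

$$f=\tfrac12y^TH(x)y+\zeta(x)^TA(x)y,\qquad h=A(x)y.$$

LICQ and SSOC hold, and the only KKT point is $y=0$, $z=\zeta(x)$. Off the cubes, $\mathcal D=\emptyset$ and $\delta=0$.

On $K_i$ we have $\mathcal D=\{i\}$, so (2.1) forces $A\lambda\in\mathbb Re_i$, that is, $\lambda\in\mathbb Rv^i$. Since $V^Te_i=e_i$ there, $Hv^i=A^Tv^i$, and hence $\nu=\lambda$. The $x$-equation in (2.1) holds because $y=0$ and $\nabla\zeta_i=0$. Thus $N(p)=\mathbb R(v^i,v^i)$. These lines fill the $e$-dimensional diagonal of $\mathbb R^e\times\mathbb R^e$. Adding $d-1$ constant summands and enlarging to the given $m,k$ proves the first claim.

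For the second claim let $h\equiv1$. On $\mathbb R^{n+2}$ put

$$\phi(u)=(u_1^2+u_2^2-1)^2+u_3^2+\dots+u_{n+2}^2,\qquad O(x)=\exp(\tilde xe_2^T-e_2\tilde x^T),$$

where $\tilde x=(0,0,x)$. The orthogonal matrix $O(x)$ fixes $e_1$, and $O(x)e_2$ ranges over the unit sphere of $e_1^\perp$. With $y^0\in\mathbb R^{n+2}$ and $y^l\in\mathbb R^2$, let

$$f=\phi\big(O(x)^Ty^0\big)+\sum_{l=1}^{\bar d-1}\big(\|y^l\|^2-1\big)^2.$$

In each of the $\bar d$ blocks, the critical points in $y$ are a circle and the origin. The Hessian of the block is nonsingular at the origin, and on the circle its kernel is the tangent line. Hence $\delta\le\bar d$.

At points where every block lies on its circle, $f$ attains its minimum jointly in $(x,y)$. Its full Hessian is then positive semidefinite, so $H\lambda=0$ implies $\nabla_{xy}f\,\lambda=0$. Thus $N(p)$ is the product of the $\bar d$ tangent lines. These products fill $\mathbb R^{n+2}\times(\mathbb R^2)^{\bar d-1}=\mathbb R^{n+2\bar d}$. □

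### 2.6. The Example Revisited

For Example (2.4), a regular lifting with one variable would make $R(p,0)\xi$ a continuous nonzero scalar along the path of dependencies in Section 2.1. This is impossible, because $\xi$ returns as $-\xi$.

Two variables suffice, as Theorem 2.1 predicts. An explicit choice is

$$y_1\ge w_1,\qquad y_2\ge w_2,\qquad y_3\ge-w_1-w_2.$$

Here $B^T\nu=0$ forces $\nu\in\mathbb R(1,1,1)$. A nonzero dependence of this form requires all three constraints to be biactive, which gives $\sum_ig_i(x)=0$. It also requires $\sum_i\nabla g_i(x)=0$. The second equation holds only at $x=(1/3,1/3)$, where $\sum_ig_i=1/3$. So this lifting is regular.

### 2.7. Recovering the Unlifted Problem

A standard Lipschitz argument shows that the $\ell_1$ penalty used in [8] is exact for the smaller liftings as well.

**Proposition 2.3.** *Let $P(w)=\|w\|_1$ and consider any lifting. If $p^*\in\mathcal M_0$ is a local minimizer of (1.2), then $(p^*,0)$ is a local minimizer of (2.5) for all sufficiently large $\pi$. Conversely, if $(p,0)$ is a local minimizer of (2.5), then $p$ is a local minimizer of (1.2).*

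*Proof.* Apply strong regularity with the parameter $(x,w)$. Near $(p^*,0)$, the feasible set of (2.5) is a Lipschitz graph over $(x,w)$. So for some $c$,

$$F(x,y(x,w))\ge F(x,y(x,0))-c\|w\|_1\ge F(x^*,y^*)-c\|w\|_1,$$

and any $\pi\ge c$ will do. The converse follows by restriction to $w=0$. □

Our theorems require $w$ to be free. As noted in [8], imposing $w\ge0$ in order to smooth the penalty can destroy MPCC-LICQ.

## 3. Few Variables for General MPCCs

Theorem 2.2(b) does not rely on the bilevel structure. Consider smooth constraints in $u\in\mathbb R^q$,

$$c(u)=0,\qquad a(u)\ge0,\qquad0\le G_1(u)\perp G_2(u)\ge0,\tag{3.1}$$

with $l$ equations and $k$ complementarity pairs. This class includes (1.2) with additional upper-level constraints. Let $n=q-l-k$, and let $\bar d\ge1$ be the largest dimension of the space of dependencies among the active gradients at a feasible point. We lift (3.1) by replacing $\Theta=(c,a,G_1,G_2)$ with $\Theta(u)-Cw$, where $w\in\mathbb R^r$.

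**Corollary 3.1.** *If $r\ge n+2\bar d$, then for almost every $C$ the lifted constraints satisfy MPCC-LICQ at all feasible points.*

*Proof.* At least $l+k$ constraints are active at each feasible point. As in Lemma 2.4, the points of defect $j$ lie in countably many manifolds of dimension at most $n+j$, with smooth bases of dependencies. So the unit dependencies $\xi$ form an $(n+2\bar d-1)$-rectifiable set. By Lemma 2.3, $C^T\xi\ne0$ on this set for almost every $C$, which settles $w=0$. For $w\ne0$ the derivative with respect to $C$ is surjective, and parametric transversality applies. □

## 4. Conclusion

For smooth bilevel programs whose lower level satisfies LICQ and SSOC at all KKT points and whose largest defect is $d\ge1$, the worst-case number of variables in a regular lifting is exactly $\min\{m,k,d+\lfloor n/2\rfloor\}$. A random shift $h\ge Bw$ with $\min\{m,k,n+d\}$ variables gives the same guarantee as the componentwise lifting of [8], and affine liftings cannot do better in general. Without LICQ and SSOC, $n+2\bar d$ variables suffice.

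We have not determined the optimal number for nonlinear liftings when LICQ and SSOC fail. We also have no efficient construction of the lifting in Theorem 2.1(a), and we have not tested the smaller liftings numerically.
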